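# A short proof of the score formula for geometrically regularized autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized autoencoder moves its input toward regions of higher density, and for weak regularization this displacement estimates the score. Jang, Lee, Noh and Park (2023) extended this property to contractive and denoising autoencoders on Riemannian manifolds. Their proof expands the denoising loss in Christoffel symbols and then works through two explicit Euler–Lagrange equations. We prove the same theorem, for both autoencoders and with the same $\mathcal O(\sigma^2)$ remainder, without these computations. The first variation of each loss has to be evaluated only at the identity map. For the contractive loss this takes one integration by parts. For the denoising loss it takes one Gaussian second moment, once the corrupting geodesic is run backwards.

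## 1 Introduction

Autoencoders can be used for sampling and mode-seeking because they learn the score, i.e., the derivative of the log-density of the data. Alain & Bengio (2014) established this in vector spaces for the denoising autoencoder (DAE) and the reconstruction contractive autoencoder (RCAE). Jang et al. (2023) introduced Riemannian versions, the GDAE and the GRCAE, and their Theorem 1 gives the corresponding formula on a manifold. To our knowledge, theirs is the only earlier proof of that theorem.

Recent work treats related denoising problems. Jaffe et al. (2026) consider noise with density proportional to $\exp(-\mathrm{dist}^2/2\sigma^2)$ on a compact manifold. They use the first-order condition for the optimal denoiser to compare it with one gradient step from the input. Rawal (2026) expands a projected denoising target for ambient Gaussian noise around a submanifold. Both noise models differ from that of the GDAE, and neither result concerns the contractive loss.

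In this paper we give a simpler proof of the theorem of Jang et al. The regularization enters the first-order condition with a factor $\sigma^2$, and the reconstruction function is within $\mathcal O(\sigma^2)$ of the identity. Evaluating the regularization term at the identity therefore costs only $\mathcal O(\sigma^4)$. Away from the identity we need to know only that this term is smooth, so we never compute it.

The ingredients are classical. Substituting the first-order condition into itself is the method of Alain & Bengio (2014) and Jang et al. (2023). Our contractive computation is a weighted form of the fact that the identity is a harmonic map (Eells & Sampson, 1964), followed by the integration by parts used in score matching (Hyvärinen, 2005). Reversing geodesics is a standard device for geodesic random walks (Sunada, 1984; Goyal & Shetty, 2019). Our contribution is to combine these so that the tensor calculations disappear.

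Section 2 illustrates the argument in a vector space. Section 3 states the theorem, and Section 4 compares the two proofs and gives two examples. The complete proof is in Appendices A and B.

## 2 Score estimation for Euclidean data

This section is motivation only. Let $\rho$ be a density on $\mathbb R^m$, and write $\partial\rho$ for the column vector of its partial derivatives. The first-order condition for the RCAE is

$$\rho\,(r-x)=\sigma^2\sum_j\partial_j(\rho\,\partial_j r).\tag{1}$$

For the DAE, Alain & Bengio (2014) take the corrupted point as the variable of integration. The loss then separates over inputs, and its first-order condition is $E[\rho(x+w)(r(x)-x-w)]=0$ with $w\sim N(0,\sigma^2I)$. Expanding in $w$ gives

$$\rho\,(r-x)=\sigma^2\left(\partial\rho-\tfrac12(\Delta\rho)(r-x)\right)+\mathcal O(\sigma^4).\tag{2}$$

The coefficients of $\sigma^2$ in (1) and (2) differ, but both equal $\partial\rho$ when $r$ is the identity. This is the property that we carry over to manifolds.

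## 3 Score estimation for non-Euclidean data

### 3.1 Components of the geometric autoencoders

Let $\mathcal M$ be a smooth connected $m$-dimensional Riemannian manifold without boundary. In local coordinates the metric is $G(x)$ and the volume element is $dV=\sqrt{\det G}\,dx$. We use the same letter for a point and its coordinates, and write $r'$ and $r''$ for the first and second coordinate derivatives of $r:\mathcal M\to\mathcal M$.

**Probability function:** The data have law $\rho_g\,dV$, where $\rho_g$ is smooth and positive. Their density in coordinates is $\rho=\rho_g\sqrt{\det G}$.

**Contractive loss:** The GRCAE minimizes

$$L(r)=\int_{\mathcal M}\Big(\mathrm{dist}(r(x),x)^2+\sigma^2\,\mathrm{Tr}\big(r'^{\top}G(r)\,r'\,G(x)^{-1}\big)\Big)\rho_g\,dV.\tag{3}$$

**Denoising loss:** Let $v\in T_x\mathcal M$ have law $N(0,\sigma^2I)$ in an orthonormal basis. The GDAE minimizes

$$L(r)=\int_{\mathcal M}E\big[\mathrm{dist}(r(\mathrm{Exp}_xv),x)^2\big]\rho_g\,dV.\tag{4}$$

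Here $\mathcal M$ is complete, as it must be for $\mathrm{Exp}_xv$ to be defined for all $v$.

**Stationary maps:** We call $r$ stationary if

$$\liminf_{t\downarrow0}\frac{L(r+t\varphi)-L(r)}{t}\ge0$$

for every smooth, compactly supported variation $\varphi$ in local coordinates. The difference is taken under the integral sign. This includes minimizers and critical points, and does not require the distance to be differentiable on the cut locus.

**Regularity:** We consider smooth maps $r=r_\sigma$ such that

> **(H)** the derivatives of $r$ of orders one to four are bounded on compact sets, uniformly for small $\sigma$.

The derivatives may be taken in a global chart or covariantly. For maps near the identity the two readings are equivalent.

Condition (H) is a local form of the bounded-derivative assumption in the proofs of Lemmas 1 and 3 of Jang et al. (2023). Uniformity in $\sigma$ is used there whenever $\sigma^2$ times a function of these derivatives is counted as $\mathcal O(\sigma^2)$. We do not need their bounds on $G$, $G^{-1}$ or $\rho$.

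### 3.2 The geometric score formula

**Theorem 1** (Jang et al., 2023). *Let $L$ be either (3) or (4), and let $r=r_\sigma$ satisfy (H). Suppose that either*

*(a) each $r_\sigma$ minimizes $L$, or*

*(b) each $r_\sigma$ is stationary, and $r_\sigma(x)\to x$ for every $x$ as $\sigma\to0$.*

*Then in every chart, uniformly on compact subsets,*

$$\frac{\partial\log\rho_g(x)}{\partial x}=G(x)\,\frac{r(x)-x}{\sigma^2}+\mathcal O(\sigma^2).\tag{5}$$

We include case (b) because the original argument uses only first-order conditions. That argument also takes $r(x)$ to be near $x$, when it replaces the squared distance by a quadratic form.

The proof in Appendix B shows that both losses lead to

$$\rho_g(x)\,K(r(x),x)=\sigma^2A[r](x)+\mathcal O(\sigma^4),\qquad A[\mathrm{id}]=\partial\rho_g.\tag{6}$$

Here $K(a,b)=\frac12\partial_a\,\mathrm{dist}(a,b)^2$ takes the place of $a-b$ in (1) and (2), and $A[r]$ is a smooth function of $x,r,r',r''$.

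## 4 Comparison and case studies

### 4.1 Comparison with the original proof

Table 1 lists the steps of the two proofs. The new proof uses no Christoffel symbols, normal coordinates or second-order Lagrangian, and it works directly in the chart where (5) is stated. It also varies the exact losses and controls the Gaussian tail. The original argument discards remainders in the loss before varying it, and does not discuss the tail.

Table 1: Steps of the two proofs. Numbers in the middle column refer to Jang et al. (2023).

| Step | Original proof | This proof |
|---|---|---|
| GRCAE condition | Explicit Euler–Lagrange expression (footnote 7), then its reduction to (19) | Derivative of one trace at the identity |
| Rewriting the GDAE loss | Normal-coordinate expansion and seven conversion identities (27)–(33), giving (22) | One exact change of variables |
| GDAE condition | Euler–Lagrange equation (35) of a second-order Lagrangian, its explicit form (footnote 8), then its reduction | One Gaussian second moment |
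| Solving for $r$ | Substitution of the condition into itself | The same |

### 4.2 Gaussian data on the line

Let $\mathcal M=\mathbb R$ with standard normal data. The map $r(x)=x/(1+\sigma^2)$ satisfies the exact first-order conditions of Section 2 for both losses. The resulting estimate of the score $-x$ is $-x+\sigma^2x/(1+\sigma^2)$. The order of the remainder in (5) is therefore sharp.

### 4.3 Uniform data on the circle

Let $\mathcal M=\mathbb R/2\pi\mathbb Z$ with uniform data. The loss (4) is the average of $\psi(r(x)-x)$, where $\psi(u)=E[\mathrm{dist}(u,v)^2]$ is smooth, even and $2\pi$-periodic. Hence $\psi'(\pi)=0$, and rotation by $\pi$ is stationary for every $\sigma$. It satisfies (H) but not (5), so stationarity alone is not enough in case (b).

## 5 Conclusion

The score formula for both geometric autoencoders is determined by the first variation of the loss at the identity. This gives a proof with no compactness or curvature assumption and almost no tensor calculation. As in the original theorem, the existence and regularity of the reconstruction function are hypotheses. For GDAE minimizers with bounded $\rho_g$, the same argument also removes the regularity hypothesis (Appendix C).

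# Appendix

## A Mathematical background

We use two textbook facts (do Carmo, 1992, Chapter 3).

**Gradient of the squared distance:** Every point of a chart is the center of a coordinate ball $\Omega$ such that $\mathrm{Log}_ab=\mathrm{Exp}_a^{-1}b$ and $\mathrm{dist}(a,b)^2$ are smooth in $a,b\in\Omega$. By the Gauss lemma,

$$K(a,b):=\tfrac12\,\partial_a\,\mathrm{dist}(a,b)^2=-G(a)\,\mathrm{Log}_ab.\tag{7}$$

The map $b\mapsto\mathrm{Log}_ab$ vanishes at $a$ and has Jacobian $I$ there. Integrating its Jacobian along the segment from $a$ to $b$ gives

$$K(a,b)=Q(a,b)(a-b),\qquad Q\text{ a smooth matrix},\quad Q(a,a)=G(a).\tag{8}$$

We shrink $\Omega$ so that $Q$ is invertible.

**Reversal of geodesics:** Let $\mathcal M$ be complete. By Liouville's theorem, the geodesic flow preserves the measure on $T\mathcal M$ formed from $dV$ and the Euclidean volume of each tangent space. Indeed, in the coordinates $(x,\xi=Gv)$ this measure is $dx\,d\xi$, and the flow has the divergence-free generator $(\partial_\xi H,-\partial_xH)$, where $H=\frac12\xi^\top G^{-1}\xi$.

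For $\gamma(s)=\mathrm{Exp}_x(sv)$, the map $(x,v)\mapsto(\gamma(1),-\dot\gamma(1))$ therefore preserves this measure. It also preserves $|v|$, hence the Gaussian weight, and it swaps the ends of $\gamma$. Thus for $0<\delta\le\infty$ and any nonnegative or integrable $h$,

$$\int E\big[h(x,\mathrm{Exp}_xv);\,|v|\le\delta\big]\,dV=\int E\big[h(\mathrm{Exp}_xv,x);\,|v|\le\delta\big]\,dV,\tag{9}$$

where $E[Z;\mathcal E]$ means $E[Z\mathbf 1_{\mathcal E}]$.

## B Proof of Theorem 1

We assume (b), and reduce (a) to (b) at the end. Fix a ball $\Omega$ as above, and let $U$ be the concentric ball of half the radius. It suffices to prove (5) uniformly on $U$.

By (H), $r\to\mathrm{id}$ uniformly on $\overline U$, so $r(\overline U)$ lies in a fixed compact subset of $\Omega$ for small $\sigma$. Below, $\varphi\in C_c^\infty(U,\mathbb R^m)$, and all constants are independent of $\sigma$, $\varphi$ and $x\in U$.

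### B.1 The first-order condition for the GRCAE

**Lemma 1.** *For the loss (3), there is a smooth function $A$, independent of $\sigma$, such that on $U$*

$$\rho_g\,K(r,x)=\sigma^2A(x,r,r',r''),\qquad A(x,x,I,0)=\partial\rho_g(x).$$

*Proof.* Put $e(x,a,J)=\mathrm{Tr}(J^\top G(a)JG(x)^{-1})$. For any smooth $s:U\to\Omega$, differentiating under the integral and integrating by parts once gives

$$\frac{d}{dt}\Big|_{t=0}\int_U e(x,s+t\varphi,s'+t\varphi')\,\rho_g\,dV=-2\int_U\varphi^\top A(x,s,s',s'')\,dV,\tag{10}$$

with a smooth $A$ determined by $G$ and $\rho_g$. The reconstruction term of (3) has first variation $2\int_U\varphi^\top\rho_gK(r,x)\,dV$. Stationarity along $\pm\varphi$ gives the first equation.

Now take $s=\mathrm{id}$. By the product rule and $\partial_k\log\det G=\mathrm{Tr}(G^{-1}\partial_kG)$,

$$\frac{d}{dt}\Big|_{t=0}e(x,x+t\varphi,I+t\varphi')=2\,\mathrm{Tr}\,\varphi'+\sum_k\varphi^k\,\mathrm{Tr}(G^{-1}\partial_kG)=\frac{2}{\sqrt{\det G}}\sum_k\partial_k\big(\sqrt{\det G}\,\varphi^k\big).$$

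Integrating by parts, the left side of (10) equals $-2\int_U\varphi^\top\partial\rho_g\,dV$. This gives the second equation. □

### B.2 The first-order condition for the GDAE

**Lemma 2.** *For the loss (4), there is a smooth function $A$, independent of $\sigma$, such that on $U$*

$$\rho_g\,K(r,x)=\sigma^2A(x,r)+\mathcal O(\sigma^4),\qquad A(x,x)=\partial\rho_g(x).$$

*Proof.* Fix $\delta>0$ below the injectivity radius on $\overline U$, and so small that $\mathrm{Exp}_xv\in\Omega$ whenever $x\in\overline U$ and $|v|\le\delta$.

*Reversal.* By (9), the part of (4) with $|v|\le\delta$ equals

$$\int E\big[\rho_g(\mathrm{Exp}_xv)\,\mathrm{dist}(r(x),\mathrm{Exp}_xv)^2;\,|v|\le\delta\big]\,dV(x).$$

The noise is no longer inside $r$. For $x\in U$, write $y=\mathrm{Exp}_x(G(x)^{-1/2}w)$ with $w\sim N(0,\sigma^2I)$. The first variation of this part is $2\int_U\varphi^\top W\,dV$, where

$$W(x)=E\big[F(x,r(x),w);\,|w|\le\delta\big],\qquad F(x,a,w)=\rho_g(y)\,K(a,y).$$

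The function $F$ is smooth and does not depend on $\sigma$.

*The tail.* Replacing $r$ by $r+t\varphi$ changes the distance in (4) only if $\mathrm{Exp}_xv\in U$. In that case the distance is at most $C+|v|$ and changes by at most $C|t|\,\|\varphi\|_\infty$. So for small $t$, the part of (4) with $|v|>\delta$ changes by at most

$$C|t|\,\|\varphi\|_\infty\,E\big[1+|v|;\,|v|>\delta\big].$$

This Gaussian tail is $\mathcal O(\sigma^N)$ for every $N$. Stationarity along all $\varphi$ with $\|\varphi\|_\infty\le1$ therefore gives $\int_U|W|\,dV=\mathcal O(\sigma^{4(m+1)})$.

By (H), $W$ is bounded and Lipschitz, uniformly in $\sigma$. If $|W(x)|=\eta$, then $|W|\ge\eta/2$ on a subset of $U$ of volume at least $c\,\eta^m$. Hence $\eta^{m+1}=\mathcal O(\sigma^{4(m+1)})$, that is, $W=\mathcal O(\sigma^4)$.

*The second moment.* Expand $F$ in $w$ to third order, with remainder $\mathcal O(|w|^4)$. The odd terms have mean zero, and the cutoff changes the other moments by $\mathcal O(\sigma^4)$. Thus

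$$W=\rho_g\,K(r,x)-\sigma^2A(x,r)+\mathcal O(\sigma^4),\qquad A(x,a):=-\tfrac12\Delta_wF(x,a,0),$$

where $\Delta_w$ is the ordinary Laplacian in $w$. This gives the first equation.

At $a=x$, equation (7) gives $F=-\rho_g(y)\,G^{1/2}w$. Its quadratic part in $w$ is $-G^{1/2}ww^\top G^{-1/2}\,\partial\rho_g(x)$. Since $\frac12\Delta_w(ww^\top)=I$, we get $A(x,x)=\partial\rho_g(x)$. □

### B.3 Proof of Theorem 1

*Proof.* Let $A[r]$ denote the coefficient of $\sigma^2$ in the relevant lemma, and put $S[r]=(\rho_g\,Q(r,x))^{-1}A[r]$. By (8),

$$r-x=\sigma^2S[r]+\mathcal O(\sigma^4),\qquad S[\mathrm{id}]=G^{-1}\partial\log\rho_g.\tag{11}$$

By (H), $S[r]$ is bounded, so $r-x=\mathcal O(\sigma^2)$. For the GDAE, $S[r]$ depends only on $x$ and $r(x)$. For the GRCAE, (11) has no remainder, so differentiating it once and twice and using (H) gives $r'-I=\mathcal O(\sigma^2)$ and $r''=\mathcal O(\sigma^2)$.

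In both cases, every argument of the smooth function $S$ is within $\mathcal O(\sigma^2)$ of its value at the identity. Therefore

$$r-x=\sigma^2G^{-1}\partial\log\rho_g+\mathcal O(\sigma^4),$$

which is (5).

It remains to show that (a) implies (b). A minimizer is stationary. Let $X$ be a random data point and $\tilde X$ the corresponding input, with $\tilde X=X$ for the GRCAE. The identity has loss at most $m\sigma^2$, so both $\mathrm{dist}(r(\tilde X),X)$ and $\mathrm{dist}(\tilde X,X)$ have mean square at most $m\sigma^2$.

Fix $x$ and a small $\varepsilon>0$. The event $\mathrm{dist}(X,x)<\varepsilon$ has a positive probability that does not depend on $\sigma$. By Markov's inequality, for small $\sigma$ there is thus a point $z$ such that both $z$ and $r(z)$ lie within $2\varepsilon$ of $x$. The first-derivative bound in (H) gives $\mathrm{dist}(r(x),x)\le C\varepsilon$. Hence $r_\sigma(x)\to x$. □

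## C A remark on the GDAE without the regularity hypothesis

The following by-product is not needed for Theorem 1.

**Proposition 1.** *Suppose that $\rho_g$ is bounded and that $r_\sigma$ minimizes (4) among measurable maps. Then (5) holds almost everywhere, with locally uniform constants, without assuming (H).*

*Proof.* By (9) with $\delta=\infty$, the loss is $\int\Phi_x(r(x))\,dV$, where $\Phi_x(a)=E[\rho_g(y)\,\mathrm{dist}(a,y)^2]$ and $y=\mathrm{Exp}_xv$. Each $\Phi_x$ is continuous. Comparison with a countable dense set of values $a$ shows that $r(x)$ minimizes $\Phi_x$ for almost every $x$. For such $x\in U$, the triangle inequality gives

$$\mathrm{dist}(r(x),x)^2\,E[\rho_g(y)]\le2\Phi_x(r(x))+2\Phi_x(x)\le4\Phi_x(x)=\mathcal O(\sigma^2).$$

Since $E[\rho_g(y)]$ is bounded below on $U$, we have $\mathrm{dist}(r(x),x)=\mathcal O(\sigma)$.

The part of $\Phi_x$ with $|v|\le\delta$ has gradient $2W(x)$ at $r(x)$. The remaining part has Lipschitz constant $\mathcal O(\sigma^4)$ near $r(x)$, because $\rho_g$ is bounded. Minimality gives $W(x)=\mathcal O(\sigma^4)$. The second-moment step of Lemma 2 and the GDAE case of (11) use no derivatives of $r$, so they yield (5). □
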